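# Pool Size and the Label Complexity of Rectangles under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of axis-aligned rectangles in $\mathbb R^n$ under a known continuous product distribution, from a pool of $m$ examples. Suppose a fraction $p\le 1/4$ of the labels are positive, the desired excess error is $\epsilon\le p/100$, the confidence is constant, and $m$ exceeds a fixed polynomial in $n/\epsilon$. Without noise, we show that the label complexity is
$$\Theta\left(\frac1p+\frac{n}{p\log^2(1/p)\log m}+n\log\frac{p\log(1/p)}{\epsilon}\right).$$
With arbitrary persistent noise of rate at most $\eta\le(1-\gamma)p$, for fixed $\gamma>0$, it is $\tilde\Theta\big(1/p+n/(p\log m)+n+n\eta^2/\epsilon^2\big)$. In this range, the results determine how far Hanneke's teaching dimension bound for rectangles can be improved.

## 1 Overview of Main Results

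Hanneke [1] bounds the label complexity of active learning in terms of the extended teaching dimension. The principal application is to axis-aligned rectangles in $\mathbb R^n$ under a product distribution with continuous marginal CDFs. Let $p$ be the probability of a positive label, $\nu$ the error rate of the best rectangle, and $\eta$ an upper bound on $\nu$. Theorem 5 of [1] states that if $p>4\eta$, then error $\nu+\epsilon$ is achievable with
$$\tilde O\left(\frac{n^3}{p/4-\eta}\left(\frac{\eta^2}{\epsilon^2}+1\right)\right)\tag{1}$$
label requests. This bound multiplies three costs: dimension, rarity of the positive class, and noise. We ask which of these multiplications are necessary.

The answer depends on the number of unlabeled examples. The definition of label complexity in [1] permits an arbitrarily large pool, while the algorithm behind (1) uses one of polynomial size. We therefore make the pool size a parameter.

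The learner knows the unlabeled distribution and receives $m$ i.i.d. examples, each carrying a hidden label that does not change between requests. Let $\#LQ_m(p,\eta,\epsilon)$ be the least $q$ for which some algorithm has the following guarantee. For every oracle with positive rate $p$ and $\nu\le\eta$, with probability at least $3/4$, it makes at most $q$ requests and returns a rectangle with error at most $\nu+\epsilon$.

Suppose $p\le1/4$, $\epsilon\le p/100$, and $m\ge(n/\epsilon)^c$ for a sufficiently large constant $c$. We prove that, up to universal constant factors,
$$\#LQ_m(p,0,\epsilon)=\Theta\left(\frac1p+\frac{n}{p\ln^2(1/p)\ln m}+n\ln\frac{p\ln(1/p)}{\epsilon}\right).\tag{2}$$
For fixed $\gamma>0$ and all $\eta\le(1-\gamma)p$, with $c$ now depending on $\gamma$, we prove
$$\#LQ_m(p,\eta,\epsilon)=\tilde\Theta\left(\frac1p+\frac{n}{p\ln m}+n+\frac{n\eta^2}{\epsilon^2}\right).\tag{3}$$
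The tilde hides a power of $\ln(n/\epsilon)$ whose exponent depends on $\gamma$. It hides no dependence on $m$.

Thus the degree of $n$ in (1) can be lowered to one, and the cost of noise separates from the cost of rarity. The 4 in the condition $p>4\eta$ can be replaced by any constant greater than 1, and we show that (3) fails at $p=\eta$.

The product $n/p$ behaves differently. It disappears for an unlimited pool, but up to logarithmic factors it is unavoidable for every polynomial pool. For example, when $p=1/n$, $\epsilon=p/100$ and $\eta\le p/2$, the label complexity is $\tilde\Theta(n+n^2/\ln m)$.

Section 2 discusses earlier work and Section 3 sets up notation. Sections 4 and 5 prove the upper bounds, first without noise and then with it. Section 6 proves the lower bounds. Section 7 shows that for a mixture of two product distributions, the pool size can have an exponential effect. Section 8 lists open problems.

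## 2 Context and Related Work

Wiener, Hanneke and El-Yaniv [2] improve (1) using the version space compression set size. If the best rectangle has mass $\lambda$, they obtain $\tilde O(n/\lambda)$ labels without noise and $\tilde O((n^2/\lambda)(\nu^2/\epsilon^2+1))$ with noise. Hanneke [3] removes the disagreement coefficient from the leading term $d\nu^2/\epsilon^2$ for every class of VC dimension $d$. For rare rectangles the lower-order terms can dominate, and (3) determines them. Sabato, Sarwate and Srebro [4] prove a lower bound for rectangles under a worst-case distribution, whereas ours hold for every continuous product distribution.

Dasgupta [5] shows that additional unlabeled data can reduce label complexity, and Sharma [6] studies when a pool can replace membership queries for halfspaces. The closest precedent for our work is that of Diakonikolas, Kane and Ma [7], on halfspaces of bias $p$ under the Gaussian distribution. They prove a pool-based lower bound of $\tilde\Omega(n/(p\log m))$. They also give an efficient membership query algorithm with additive dependence on $n$ and $1/p$ and error $O(\nu)+\epsilon$.

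Our Lemma 7 borrows their strategy of reducing learning to the search for many rare labels, and then counting leaves of a decision tree. We supply a family of rectangles for which this strategy loses only a constant factor. We also give algorithms that match the lower bound at intermediate pool sizes and achieve error $\nu+\epsilon$.

The remaining lower bound terms adapt standard arguments based on disjoint targets [5], packing [8], and biased coins [9, 10]. Our noise-free algorithm builds on the classical closure rule for rectangles [12]. The nested regions in Lemma 4 resemble multilevel methods for rare events [14], and Lemma 6 follows the interval-shrinking approach to noisy thresholds in [11].

## 3 Notation

As in [1], applying the marginal CDFs lets us assume the distribution is uniform on $[0,1]^n$. We write $|S|$ for volume, $R_i$ for the $i$th side of a rectangle $R$, and $R_{-i}$ for the product of its other sides. The *closure* of a set is the smallest rectangle containing it.

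Let $z(x)=\Pr\{Y=+1\mid X=x\}$ and $Z(S)=\int_Sz$. Then
$$er(R)=p+|R|-2Z(R).$$
By compactness some rectangle $R^*$ attains $\nu$. Put $r_i=|R^*_i|$ and $\ell=\ln(1/p)$.

We use the following uniform convergence bound [13]. For a class of sets of VC dimension $d$, a sample of size $O((d+\ln(1/\delta))/\alpha^2)$ estimates all their probabilities within $\alpha$, with probability $1-\delta$. Rectangles have VC dimension $2n$.

**Definition 1.** *A* draw *from a density $f$ on the cube produces $X\sim f$ together with its label. It is* affordable *if $\int f^2\le m^{1/4}$. A draw from a set uses the uniform density on that set, and so is affordable when the set has volume at least $m^{-1/4}$. A* positive draw *repeats draws until the label is $+1$.*

**Lemma 1.** *(Simulation) A pool of size $m\ge16$ can simulate up to $m^{1/8}$ adaptively chosen affordable draws, using one label request each, except with probability $3m^{-1/8}$.*

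*Proof.* Scan the unused examples, accepting $x$ with probability $\min\{1,f(x)/\sqrt m\}$. We have $\int(f-\sqrt m)_+\le\int f^2/\sqrt m\le m^{-1/4}$. So the accepted example is within total variation $m^{-1/4}$ of $f$, and the expected number scanned is at most $2\sqrt m$. Over all draws, the coupling fails with probability at most $m^{-1/8}$. By Markov's inequality, the pool runs out with probability at most $2m^{-3/8}$. □

## 4 The Complexity without Noise

Suppose $\nu=0$, so that $|R^*|=p$. The algorithm maintains the closure $K\subseteq R^*$ of the positive examples found so far, with side lengths $s_i$. It biases its draws toward $K$ using the density
$$f_{K,\theta}(x)=\prod_{i=1}^n\left(1-\theta+\theta\,\frac{I[x_i\in K_i]}{s_i}\right).$$
A larger $\theta$ makes positive examples more frequent, but requires a larger pool. As $K$ grows, larger values of $\theta$ become affordable.

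```
Algorithm: TiltedClosure
Input: p, ε, pool size m
Output: A rectangle
0. Let b = (ln m)/1200 and J = ⌈n/b⌉
1. Let K be the closure of 4 positive draws from the cube
2. For j = 1,...,J, with θ = (1/2)√(j/J):
      make a positive draw x from f_{K,θ}; let K be the closure of K ∪ {x}
3. Perform the same update n more times, with θ = 1 − 1/ℓ
4. Locate each face by binary search outward from K; return the result
```

**Theorem 1.** *There is a universal constant $c$ such that, if $p\le1/4$, $\epsilon\le p/100$ and $m\ge(n/\epsilon)^c$, then*
$$\#LQ_m(p,0,\epsilon)=O\left(\frac1p+\frac n{p\ell^2\ln m}+n\ln\frac{p\ell}\epsilon\right).$$

*Proof.* Take $c\ge1200$, so that $b\ge\ell>1$ and $J\le n$. By the weighted AM–GM inequality, a draw from $f_{K,\theta}$ is positive with probability
$$\prod_i\big(\theta+(1-\theta)r_i\big)\ge p^{1-\theta}.$$
The expected number of draws in steps 1–3 is therefore at most
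$$\frac4p+\frac Jp\int_0^\infty e^{-\ell\sqrt t/2}\,dt+en=\frac4p+\frac{8J}{p\ell^2}+en.$$
With probability at least $0.98$, the actual number is at most 50 times this.

We next check affordability. Define $\Phi=\sum_i(r_i/s_i-1)$, and note that its terms never increase. Then
$$\int f_{K,\theta}^2=\prod_i\Big(1+\theta^2\big(\tfrac1{s_i}-1\big)\Big)\le\prod_i\frac1{r_i}\Big(1+\theta^2\big(\tfrac{r_i}{s_i}-1\big)\Big)\le e^{\ell+\theta^2\Phi}.\tag{4}$$
The range $u$ of $M+4$ uniform points in $[0,1]$ has the $\mathrm{Beta}(M+3,2)$ distribution. Hence $\xi=1/u-1$ has mean $2/(M+2)$ and second moment $6/((M+1)(M+2))$. If $M$ is itself $\mathrm{Binomial}(j,\alpha)$, it follows that
$$\mathbb E\xi\le\frac2{\alpha(j+1)},\qquad \mathbb E\xi^2\le\frac6{\alpha^2(j+1)^2}.\tag{5}$$

Call coordinate $i$ *short* if $r_i<1/2$, and *long* otherwise. There are at most $1.5\ell$ short coordinates, and after step 1 each contributes 1 to $\Phi$ in expectation. With probability at least $0.98$, their total contribution is at most $75\ell$ from then on.

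Given the past, the coordinates of a positive draw are independent. The law of coordinate $i$ is a mixture that gives weight at least $(1-\theta)r_i$ to the uniform law on $R_i^*$. Thus we may generate each long coordinate by tossing an independent coin and, on heads, using a fresh uniform point of $R_i^*$. The probability of heads is $\alpha=1/4$ in step 2 and $\alpha=1/(2\ell)$ in step 3.

After $j$ rounds of step 2, the long terms of $\Phi$ are consequently bounded by independent variables satisfying (5) with $\alpha=1/4$. By Chebyshev's inequality, their sum exceeds $108n/(j+1)$ with probability at most $0.01/n$. Apply this whenever $j+1$ is a power of two, and use monotonicity in between. With probability at least $0.98$, the sum is at most $216n/(j+1)$ for every $0\le j\le J$.

On these events, $\theta^2\Phi\le75\ell+216b$ throughout steps 2 and 3. The exponent in (4) is then at most $292b\le\frac14\ln m$, so all these draws are affordable.

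By (5), the long terms have expected sum at most $4\ell$ after step 3. The sum is at most $200\ell$ with probability at least $0.98$, and then
$$\sum_i(1-s_i)\le\ln(1/|K|)\le\ell+\Phi\le276\ell.\tag{6}$$

For step 4, keep $K$ fixed and set $\tau=\epsilon/(2np)$. Each endpoint of $R_i^*$ lies in a known interval of length at most $1-s_i$. Draw coordinate $i$ from the middle third of this interval and the others from $K_{-i}$. The label eliminates at least a third of the interval. Stop when its length is at most $\tau s_i$. By (6) and concavity, the total number of draws is
$$O\left(\sum_i\Big[1+\ln\frac1{s_i}+\ln\Big(1+\frac{1-s_i}\tau\Big)\Big]\right)=O\left(\ell+n\ln\frac{p\ell}\epsilon\right).$$
Each sampled set has volume at least $|K|\tau/3\ge p^{276}\tau/3$, which is affordable for large $c$. The inner ends of the final intervals define a subrectangle of $R^*$ of volume at least $p(1-2\tau)^n\ge p-\epsilon$, and we return it.

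The failure probabilities total at most $0.08$. For large $c$ the number of draws is at most $m^{1/8}$, so Lemma 1 completes the proof. □

## 5 The Complexity with Noise

A single noisy positive example can ruin the closure, so we use a different method. We take one positive example and freeze those of its coordinates that are close to 0 or 1. If the example lies in $R^*$, this hides every face of $R^*$ near the boundary of the cube. Few faces remain, and passive sampling can find them. We then release the coordinates in groups, repairing our estimate after each release. A larger pool lets us freeze more coordinates.

Throughout this section, $\nu\le(1-\gamma)p$, $\epsilon\le p/100$, $\delta\le1/4$, and $L=\ln(n/(\epsilon\delta))$. Constants may depend on $\gamma$, and $\tilde O$ hides a factor $L^{O(1)}$. We assume $m\ge e^{cL}$ for a sufficiently large $c=c(\gamma)$. The subroutines below are described in the proofs of their lemmas.

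```
Algorithm: EncloseAndRefine
Input: p, γ, ε, δ, pool size m
Output: A rectangle
0. If p > 1/4, let U be the cube and go to step 5; otherwise let U = ∅
1. Repeat O(log(1/δ)) times
2.    Run Frame, and work inside the rectangle F it returns
3.    Run Unfreeze to obtain a list of rectangles
4.    For each R in the list, add Enclose(R) to U if its
      original volume is O(p)
5. Select a rectangle R ⊆ U to accuracy βp, where β = γ/4096
6. Estimate er(R) to within βp
7. If the estimate exceeds 3βp, select a rectangle in U to accuracy ε
   and return it
8. Let (I,H) = Bracket(R)
9. Select a rectangle between I and H to accuracy ε and return it
```

We first record some properties of $R^*$. Since $2Z(R^*)-|R^*|=p-\nu\ge\gamma p$,
$$\gamma p\le Z(R^*)\le|R^*|\le2Z(R^*)\le2p.\tag{7}$$
The first property below follows from (7), and the second from the optimality of $R^*$.

**(P1)** A positive draw from any superset of $R^*$ lies in $R^*$ with probability at least $\gamma$. Conditioned on this, its $i$th coordinate has density at most $2/r_i$.

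**(P2)** A slab $S$ removed from $R^*$ by moving one face inward has $Z(S)\ge|S|/2$. A slab added by moving one face outward has $Z(S)\le|S|/2$.

In Lemmas 2–5 we assume $p\le1/4$. Where we claim only constant success probability, a bound on the expected number of draws suffices, by Markov's inequality.

**Lemma 2.** *(Frame) Let $\rho=\min\{e^{-4/\gamma},1/(16\ell)\}$. With probability $\Omega(1)$, using $\tilde O(1/p)$ draws from the cube, we can find a rectangle $F\supseteq R^*$ with $r_i\ge\rho|F_i|$ for all $i$.*

*Proof.* Let $\mu$ be the law of a positive draw, and let $\tau=e^{-4/\gamma}$. With probability at least $1/2$, $O(\ln 2n)$ positive draws estimate the mass of every interval in every marginal $\mu_i$ within $\gamma/4$. Flag coordinate $i$ if some interval of length $\tau$ has estimated mass at least $3\gamma/4$. By (P1), every $i$ with $r_i\le\tau$ is flagged.

A flagged marginal has KL divergence at least $\frac\gamma2\ln\frac1\tau-\ln2>1$ from uniform. The marginal divergences sum to at most the divergence of $\mu$, which is at most $\ell$ because $\mu$ has density at most $1/p$. So at most $\ell$ coordinates are flagged.

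Make two more positive draws $x,x'$. By (P1) and a union bound, with probability at least $\gamma^2/2$ both lie in $R^*$ and $|x_i-x_i'|\ge r_i/(8\ell)$ for every flagged $i$. For flagged $i$, let $F_i$ be the interval of radius $8\ell|x_i-x_i'|$ about $x_i$, clipped to $[0,1]$. It contains $R^*_i$ and has length at most $16\ell r_i$. For the other coordinates take $F_i=[0,1]$. □

In Lemmas 3–5 we rescale $F$ to the unit cube, rescaling volumes and $Z$ with it. The number $p$ keeps its original value. Properties (P1) and (P2) are preserved, and
$$r_i\ge\rho,\qquad \gamma p\le|R^*|\le2Z(R^*),\qquad Z([0,1]^n)\le Z(R^*)/\gamma.\tag{8}$$
Since $F$ had volume at least $\gamma p$, sets of rescaled volume at least $m^{-1/5}$ are affordable.

**Definition 2.** *Rectangles $R,R'$ of positive volume have* overlap $t$ *if $|R\cap R'|\ge t\max\{|R|,|R'|\}$. A point $y$* misses *side $i$ of $R$ if $y_i\notin R_i$.*

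The ratios $|R\cap R'|/|R|$ and $|R\cap R'|/|R'|$ factor over coordinates, so overlap $t$ passes to every coordinate projection. The same factorization, with $1-u\le\ln(1/u)$, shows that a uniform point of $R'$ misses at most $\ln(1/t)$ sides of $R$ in expectation.

If $R$ has side lengths $s_i$, the points of the cube missing at most $v$ of its sides have volume at most
$$|R|\Big(1+\sum_i\big(\tfrac1{s_i}-1\big)\Big)^v\le|R|\Big(1+\frac{\ln(1/|R|)}{\min_is_i}\Big)^v.\tag{9}$$
This follows by summing over the set of missed sides. Fix the constants
$$a=12/\gamma,\qquad\alpha=1/(8a^2),\qquad c_0=\alpha^3/(2a),\qquad v=\lceil2a\ln(1/c_0)\rceil.$$
Call a rectangle $Q$ *good* if $0<|R^*\cap Q|+Z(Q)\le aZ(R^*\cap Q)$.

**Lemma 3.** *(Cover) Let $Q$ be good, $R^\circ=R^*\cap Q$, and $u=|R^\circ|$. Suppose we know a set $W\subseteq Q$ with $|R^\circ\setminus W|\le u/(2a)$, and a class $\mathcal B$ of subrectangles of $Q$ that contains $R^\circ$ and has VC dimension at most $d$, where $d\ge1$. With probability $1-\delta'$, using $O((|W|/u)(d+\ln(1/\delta')))$ draws from $W$, we can find $\hat u\in[u,u/\alpha]$ and at most $1/\alpha$ members of $\mathcal B$, one of which has overlap $c_0$ with $R^\circ$.*

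*Proof.* The assumptions give
$$u/(2a)\le Z(R^\circ\cap W)\le Z(W)\le au.$$
Hence the law $\mu$ of a positive draw from $W$ has $\mu(R^\circ)\ge4\alpha$. Make $N=\Theta(d+\ln(1/\delta'))$ positive draws, with a large enough constant. With probability $1-\delta'$, their total cost is within a factor 2 of $N|W|/Z(W)$, and they estimate $\mu(R\cap R^\circ)$ within $\alpha^2$ for all $R\in\mathcal B$. The cost gives a factor 2 estimate of $Z(W)$, and we let $\hat u$ be $4a$ times that estimate.

While some member of $\mathcal B$ of volume at most $\hat u$ contains at least $\alpha N$ uncovered positive sample points, add it to the list. At most $1/\alpha$ members are added.

The rectangle $R^\circ$ is eligible and contains at least $3\alpha N$ of the points, so at least $2\alpha N$ of its points end up covered. Some listed $R$ covers at least $2\alpha^2N$ of them. Then $\mu(R\cap R^\circ)\ge\alpha^2$, and so $|R\cap R^\circ|\ge\alpha^2Z(W)\ge\alpha^2u/(2a)$. Both rectangles have volume at most $u/\alpha$, which gives overlap $c_0$. □

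**Lemma 4.** *(Unfreeze) With probability $\Omega(1)$, using $\tilde O(1/p+n/(p\ln m)+n)$ affordable draws, we can find $O(1)$ rectangles, one of which has overlap $c_0$ with $R^*$.*

*Proof.* Let $A=\rho^{-1}\ln(1/(\gamma p))=\tilde O(1)$. By (8), $\sum_i(1/r_i-1)\le A$. For a large constant $C$, set
$$\kappa=\lceil A\rceil,\qquad w=\min\left\{\frac1{100A},\ \frac{\rho\ln m}{CnL}\right\}.$$
Partition $[0,1]$ into the *middle* piece $[w,1-w]$ and $2n$ *margin* pieces of length $w/n$. Give each coordinate an independent uniform color in $\{1,\dots,\kappa\}$, and make one positive draw $x$ from the cube.

For $0\le j\le\kappa$, define a rectangle $Q_j$ as follows. Its $i$th side is $[0,1]$ if $i$ has color at most $j$, and is otherwise the piece containing $x_i$. In particular, $Q_\kappa$ is the cube.

Condition on $x\in R^*$, and consider four events.

1. At most $100nw/\rho$ coordinates of $x$ lie in margin pieces.
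2. Whenever $x_i$ lies in a margin piece, that piece is contained in $R_i^*$.
3. For each color, the product of the $r_i$ of that color is at least $1/(30\kappa)$.
4. Every $Q_j$ is good.

By (P1), the count in the first event has mean at most $4nw/\rho$, so that event fails with probability at most $0.04$. At most two pieces straddle the endpoints of each $R_i^*$, so the second fails with probability at most $4w/\rho\le0.04$. For a given color, $\mathbb E\prod(1/r_i)\le e^{A/\kappa}\le e$, so the third fails with probability at most $e/30$.

For the fourth event, fix the colors. The possible values of $Q_j$ partition the cube, and these partitions coarsen as $j$ grows. Among all cells that are not good, the maximal ones are therefore disjoint. By (8), the sum of $Z(R^*\cap Q)$ over them is at most
$$\big(|R^*|+Z([0,1]^n)\big)/a\le Z(R^*)/4.$$
So the fourth event fails with probability at most $1/4$. All four hold with conditional probability greater than $1/2$, and we assume they do.

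The first event gives $\ln(1/|Q_0|)\le(104nw/\rho)\ln(n/w)$. Since $\ln(n/w)=O(L+\ln C)$, a large enough $C$ ensures $|Q_0|\ge m^{-1/10}$.

Let $r_{ij}$ be the side lengths of $R^*\cap Q_j$ relative to those of $Q_j$, and let $\lambda_j=\prod_ir_{ij}$. A released coordinate has $r_{ij}=r_i$, and one confined to a margin piece has $r_{ij}=1$. One confined to the middle has
$$r_{ij}\ge1-\frac{1-r_i}{1-2w}\ge r_i\big(1-4w(1/r_i-1)\big).$$
Since $4wA\le1/2$, every set $T$ of coordinates has $\prod_Tr_{ij}\ge\frac12\prod_Tr_i$. Together with the third event, this gives
$$r_{ij}\ge\frac\rho2,\qquad\lambda_j\ge\frac{\gamma p}2,\qquad\prod_{i\text{ of color }j+1}r_{ij}\ge\frac1{60\kappa},\qquad\lambda_{j+1}\ge\frac{\lambda_j}{30\kappa}.\tag{10}$$

We now apply Lemma 3 to $Q_0,\dots,Q_\kappa$ in turn, with $\delta'=1/(2\kappa+2)$.

For $Q_0$, take $W=Q_0$. A side of $R^*\cap Q_0$ can differ from that of $Q_0$ only if $1-r_i>w$. This holds for at most
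$$k=\lceil w^{-1}\ln(1/(\gamma p))\rceil=\tilde O(1+n/\ln m)$$
coordinates. Let $\mathcal B$ consist of the subrectangles that differ from $Q_0$ in at most $k$ sides. It is a union of at most $n^k$ classes of VC dimension at most $2k$, so by Sauer's lemma its VC dimension is $O(k\ln2n)$. By (10), this application costs $\tilde O(1/p+n/(p\ln m))$ draws.

Suppose the application to $Q_j$ succeeded, producing a list and an estimate $\hat u_j$. For each listed $R$, let $W(R)$ be the set of points of $Q_{j+1}$ that miss at most $v$ sides of $R$, ignoring coordinates of color $j+1$. In the coordinates not ignored, $Q_j$ and $Q_{j+1}$ agree.

Consider a listed $R$ that has overlap $c_0$ with $R^*\cap Q_j$. By Markov's inequality, $W(R)$ contains all but a fraction $1/(2a)$ of $R^*\cap Q_{j+1}$. By (10), the side lengths of $R$ relative to $Q_j$ are at least $c_0\rho/2$. Their product over the coordinates not ignored lies between $c_0\gamma p/2$ and $60\kappa\lambda_j/c_0^2$. Applying (9) in those coordinates gives
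$$|W(R)|/|Q_{j+1}|\le\Gamma\lambda_j$$
for a known number $\Gamma=\tilde O(1)$.

Let $W$ be the union of those $W(R)$ for which $|W(R)|/|Q_{j+1}|\le\Gamma\hat u_j/|Q_j|$. It includes the set just considered, and by (10) its volume is $\tilde O(|R^*\cap Q_{j+1}|)$. So Lemma 3 applies to $Q_{j+1}$, with $\mathcal B$ the class of all its subrectangles, at a cost of $\tilde O(n)$ draws. The resulting overlap is again $c_0$, so losses do not accumulate between stages.

All $\kappa+1=\tilde O(1)$ applications succeed with probability at least $1/2$. Each sampled set has volume at least $\lambda_j|Q_j|/2\ge m^{-1/5}$, and so is affordable. We return the last list. □

**Lemma 5.** *(Enclose) Suppose $R$ has overlap $c_0$ with $R^*$. With probability $\Omega(1)$, using $\tilde O(n)$ affordable draws, we can find a rectangle $H\supseteq R^*$ with $|H|=O(|R^*|)$.*

*Proof.* Let $W$ be the set of points missing at most $v+1$ sides of $R$. By (8) and (9), $|W|=\tilde O(|R^*|)$. Markov's inequality gives $|R^*\setminus W|\le|R^*|/4$, and hence
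$$|R^*|/4\le Z(W)\le|R^*|/\gamma.$$
So $W$ is affordable, and a positive draw from it has expected cost $\tilde O(1)$. Let $\mu$ be its law. Let $\hat\mu$ be the empirical law of $\Theta(n\ln2n)$ positive draws, with a large enough constant.

For a face $e$ of $R$ in coordinate $i$, let $S_e(t)$ be the points of $W$ lying beyond $e$ by a distance in $(0,t|R_i|]$. Suppose $R^*$ protrudes beyond $e$ by $t_e^*|R_i|$. The protruding slab has volume at least $c_0t^*_e|R^*|$. By (P2), its $Z$-measure is at least half its volume. By Markov's inequality in the other coordinates, at most a quarter of it lies outside $W$. Thus
$$\mu(S_e(t_e^*))\ge2c_1t_e^*,\qquad\text{where }c_1=c_0\gamma/8.$$
By Chernoff and union bounds, with probability at least $3/4$ we have $\hat\mu(S_e(t_e^*))\ge c_1t_e^*$ for every face with $t_e^*\ge1/n$.

Let $t_e$ be the larger of $1/n$ and $\sup\{t\ge0:\hat\mu(S_e(t))\ge c_1t\}$. Form $H$ by moving each face outward by $t_e|R_i|$ and clipping to the cube. Then $H\supseteq R^*$. Each sample point lies beyond at most $v+1$ faces, so $\sum_et_e\le2+(v+1)/c_1$. Therefore $|H|\le|R|\exp(\sum_et_e)=O(|R^*|)$. □

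We now return to the original coordinates and allow any $p$.

**Lemma 6.** *(Bracket) Suppose we know a rectangle $R$ with $er(R)\le|R^*|/1024$. With probability $1-\delta/6$, using $\tilde O(n)$ affordable draws, we can find rectangles $I\subseteq R^*\subseteq H$ with $|H\setminus I|=O(\nu+\epsilon)$.*

*Proof.* Put $\nu'=\nu/|R^*|\le1/1024$. Since $|R\triangle R^*|\le er(R)+\nu$, the two rectangles have overlap $511/512$. We describe the treatment of the upper face in coordinate $i$; lower faces are symmetric.

Let $b$ be the upper endpoint of $R_i^*$. Let $J$ be the interval of radius $|R_i|/4$ about the upper endpoint of $R_i$, clipped to $[0,1]$. The overlap ensures that $J$ contains $b$. It is disjoint from the corresponding interval for the lower face.

For an interval $B$, let $\zeta(B)$ be the average of $z$ over $B\times R^*_{-i}$. The uniform laws on $R_{-i}$ and $R^*_{-i}$ are within total variation $1/512$. So $O(L)$ draws from $B\times R_{-i}$ give an estimate $\hat\zeta(B)$ within $1/16$, with enough confidence for a union bound over $O(nL)$ estimates.

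Let $J^-$ and $J^+$ be the left and right halves of $J$. Repeat the following until $|J|\le|R_i|\epsilon/(np)$.

- If $\hat\zeta(J^+)<1/8$, delete the last quarter of $J$.
- Otherwise, if $\hat\zeta(J^-)>7/8$, delete the first quarter.
- Otherwise, declare the face *stalled* and stop.

By (P2), if $b$ is in the last quarter then $\zeta(J^+)\ge1/4$, and if $b$ is in the first quarter then $\zeta(J^-)\le3/4$. So $b$ is never deleted. There are $O(L)$ rounds per face, and each sampled set has volume $\Omega(\epsilon/n)$, which is affordable.

For each face $e$, let $t_e=|J|/(2r_i)$ at termination. The faces that did not stall have $\sum t_e\le2\epsilon/p$. A stalled face has $\zeta(J^+)\ge1/16$ and $\zeta(J^-)\le15/16$, and there are two cases.

If $b\in J^-$, the slab $J^+\times R^*_{-i}$ lies outside $R^*$ and contributes at least $t_e|R^*|/16$ to $\nu$. These slabs are disjoint for different faces, so such faces have $\sum t_e\le16\nu'$.

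Otherwise $J^-\times R^*_{-i}$ lies inside $R^*$. Let $s$ be the sum of $t_e$ over these faces, and let $M(y)$ count their slabs containing $y$. For uniform $y\in R^*$, slabs in different coordinates are independent events, and those in the same coordinate are disjoint. So $\mathbb EM^2\le s+s^2$, and by Cauchy–Schwarz,
$$s/16\le\mathbb E[M(1-z)]\le\sqrt{(s+s^2)\nu'}.$$
Since $\nu'\le1/1024$, this implies $s\le512\nu'$.

Thus $\Delta=2\sum_et_e=O((\nu+\epsilon)/p)=O(1)$. Define $I$ and $H$ by the inner and outer ends of the final intervals. Then $|I|\ge(1-\Delta)|R^*|$ and $|H|\le e^\Delta|R^*|$, which proves the claim. □

**Theorem 2.** *For every $\gamma\in(0,1]$ there is a constant $c$ with the following property. Let $\epsilon\le p/100$, $\delta\le1/4$ and $m\ge(n/(\epsilon\delta))^c$. For every oracle with positive rate $p$ and $\nu\le(1-\gamma)p$, with probability at least $1-\delta$, EncloseAndRefine returns a rectangle with error at most $\nu+\epsilon$, and its number of label requests is*
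$$\tilde O\left(\frac1p+\frac n{p\ln m}+n+\frac{n\nu^2}{\epsilon^2}\right).$$

*Proof.* In steps 2–4, abandon any subroutine call that exceeds the budget in its lemma or asks for an unaffordable draw. By Lemmas 2, 4 and 5, each repetition adds a superset of $R^*$ to $U$ with probability $\Omega(1)$. So $|U|=\tilde O(p)$, and $U\supseteq R^*$ with probability $1-\delta/6$. Both statements are immediate when $p>1/4$.

Each selection step concerns a class of rectangles that contains $R^*$ and whose members agree outside a known set $S$, either $U$ or $H\setminus I$. To select to accuracy $\epsilon'$, minimize empirical error on $\tilde O(n|S|^2/\epsilon'^2)$ draws from $S$. By uniform convergence, this gives error at most $\nu+\epsilon'$ with probability $1-\delta/6$. If $|S|\le\epsilon'$, any member will do, so we only ever need affordable draws.

Step 5 thus costs $\tilde O(n)$. Since $er(R)\le2p$, a Chernoff bound shows that $\tilde O(1/p)$ draws suffice for step 6, with probability $1-\delta/6$.

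If the estimate exceeds $3\beta p$, then $\nu>\beta p$, and step 7 costs $\tilde O(np^2/\epsilon^2)=\tilde O(n\nu^2/\epsilon^2)$. Otherwise $er(R)\le4\beta p\le|R^*|/1024$. Then Lemma 6 applies, and steps 8 and 9 cost $\tilde O(n+n\nu^2/\epsilon^2)$.

For large $c$, the total is at most $m^{1/8}$, and Lemma 1 adds failure probability at most $\delta/6$. There are at most six sources of failure, each with probability at most $\delta/6$. □

Note that the algorithm needs no information about $\nu$ beyond the value of $\gamma$.

## 6 Lower Bounds

The results in this section also hold for learners that may output arbitrary classifiers. We may assume a learner never repeats a request and never exceeds its budget $q$.

The hard targets cut a thin slab from each of many unknown coordinates. We show that no $k$ pool examples are much more likely to be simultaneously positive than $k$ random points. The counting argument of [7] then applies.

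**Lemma 7.** *Let $p\le1/1000$, $m\ge n/p$, and*
$$k=\left\lfloor\frac n{18\ell^2\ln(2m)}\right\rfloor\ge1.$$
*Suppose an algorithm with pool size $m$ and budget $q$ achieves error at most $p/10$, with probability at least $3/4$, on every noise-free rectangle of volume $p$ containing $(1,\dots,1)$. Then $q\ge k/(50p)$.*

*Proof.* Let $h=\lceil k\ell\rceil\le n$, and define $w$ by $(1-w)^h=p$. Choose a uniformly random $h$-element set $S$ of coordinates, and let the target be
$$R_S=\{x\in[0,1]^n:x_i\ge w\text{ for all }i\in S\}.$$

Draw a pool of $2m$ examples. For a given $k$ of them, let $G$ count the coordinates in which all $k$ are at least $w$. Then $G$ is $\mathrm{Binomial}(n,\varphi)$, where $\varphi=(1-w)^k\ge1/e$. By a Chernoff bound,
$$\Pr\{G>(1+1/\ell)n\varphi\}\le e^{-n/(9\ell^2)}\le(2m)^{-2k}.$$
With probability at least $0.99$, then, every $k$-subset of the pool has $G\le(1+1/\ell)n\varphi$. For such a pool, every $k$-subset satisfies
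$$\Pr_S\{\text{all }k\text{ examples lie in }R_S\}=\frac{\binom Gh}{\binom nh}\le\Big(\frac Gn\Big)^h\le p^ke^{h/\ell}\le(e^2p)^k.\tag{11}$$

Consider any procedure that makes at most $Q=q+2k$ requests and stops at its $k$th positive label. With the pool and internal randomness fixed, it is a decision tree. A leaf with $k$ positive answers is determined by the positions of those answers, so there are at most $\binom Qk$ such leaves. By (11), the procedure finds $k$ positive examples with probability at most
$$0.01+\binom Qk(e^2p)^k\le0.01+\Big(\frac{e^3pQ}k\Big)^k.\tag{12}$$

On the other hand, run the learner on the first $m$ examples to obtain $\hat h$. Then request the first $2k$ of the remaining examples that $\hat h$ classifies as positive.

Suppose the learner succeeded. The number of remaining examples classified as positive has mean at least $0.9pm\ge0.9n\ge900k$, so it is at least $2k$ with probability at least $0.99$. Each such example is negative with probability at most $1/9$. By Markov's inequality, more than $k$ of the requested ones are negative with probability at most $2/9$.

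So this procedure finds $k$ positive examples with probability at least $\frac34(0.99-\frac29)>0.57$. Comparing with (12) gives $e^3pQ/k\ge1/2$. Therefore $q\ge k/(41p)-2k\ge k/(50p)$. □

**Theorem 3.** *Let $0\le\eta\le p\le1/4$, $0<\epsilon\le p/100$, $m\ge n/\epsilon$, and $g=\max\{p-\eta,100\epsilon\}$. With a universal implied constant,*
$$\#LQ_m(p,\eta,\epsilon)=\Omega\left(\frac1g+\frac n{g\ln^2(1/g)\ln m}+n\ln\frac{p\ell}\epsilon+\frac{n\eta^2}{\epsilon^2}\right).$$

*Proof.* It suffices to prove each term separately. We begin with $\eta=0$, so that $g=p$.

Take $N=\lfloor1/p\rfloor\ge4$ disjoint slabs of volume $p$ as targets, and fix the pool and internal randomness. When all answers are negative, the learner makes requests in at most $q$ slabs, and its output is accurate for at most one. It therefore succeeds on at most $q+1$ targets. Averaging gives $q\ge3N/4-1=\Omega(1/p)$.

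Next let $r=p^{1/n}$, and consider the translates of $[0,r]^n$ by $t\in[0,1-r]^n$. Two translates differ on volume at least $2p(1-e^{-\|t-t'\|_1/r})$. This exceeds $2\epsilon$ when $\|t-t'\|_1\ge s=2r\epsilon/p$. An $L_1$ ball of radius $s$ has volume $(2s)^n/n!$, so a maximal $s$-separated set $V$ of translations satisfies
$$|V|\ge\frac{(1-r)^n\,n!}{(2s)^n}\ge\left(\frac{n(1/r-1)p}{4e\epsilon}\right)^n\ge\left(\frac{p\ell}{4e\epsilon}\right)^n\ge\left(\frac{p\ell}\epsilon\right)^{n/2}.$$
With the pool and randomness fixed, there are at most $2^q$ outputs, and each is accurate for at most one of these targets. Hence $2^q\ge\frac34|V|$, which gives the third term.

Lemma 7 gives the second term when $p\le1/1000$ and $k\ge1$. If $k=0$, that term is $O(1/p)$, and if $p>1/1000$, it is $O(n)$. In either case it is covered by the bounds already proved.

Now let $\eta>0$. Noise-free oracles are still allowed, so the third term remains valid. It dominates the first two if $g>1/8$.

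For $g\le1/8$, place a noise-free rectangle of volume $g$ in the half-cube $\{x_1\le1/2\}$, and set $z=2(p-g)\le1/2$ on the other half. The positive rate is $p$. The rectangle is Bayes optimal, with error $p-g\le\eta$. Excess error $\epsilon$ therefore implies conditional error at most $2\epsilon$ on the first half. Examples and labels from the second half can be simulated. So the noise-free bound with parameters $2g$ and $2\epsilon$ gives the first two terms.

For the last term, assume $\eta\ge120\epsilon$, since otherwise it is $O(n)$. Take concentric cubes $I\subset H$ of volumes $p-\eta/2$ and $p+\eta/2$. Let $S_i$ be the points of $H$ that miss side $i$ of $I$ and no other side. It consists of two equal slabs $S_i^+$ and $S_i^-$, and
$$|S_i|=|I|\big((|H|/|I|)^{1/n}-1\big)\ge\frac{|I|}n\cdot\frac{\eta}{|H|}\ge\frac\eta{3n}.$$
Let $\beta=30\epsilon/\eta\le1/4$, and choose $\sigma\in\{-1,1\}^n$ uniformly. Set $z=1$ on $I$, $z=0$ outside $H$, $z=\frac12\pm\sigma_i\beta$ on $S_i^\pm$, and $z=\frac12$ elsewhere. The positive rate is $p$. Extending each side of $I$ to the boundary of $H$ in direction $\sigma_i$ gives a Bayes optimal rectangle, with error at most $\eta/2$.

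The two values of $\sigma_i$ give complementary Bayes labelings of $S_i$. Let $\hat\sigma_i$ be a value whose labeling agrees with the learner's output on at least half of $S_i$. Each wrong sign costs excess error at least $\beta|S_i|\ge10\epsilon/n$. So with probability at least $3/4$, at most $n/10$ signs are wrong.

If we replace $\beta$ by zero in the oracle, the transcript is independent of $\sigma$. The same event then has probability $\pi\le\min\{1/2,e^{-0.32n}\}$, by symmetry and Hoeffding's inequality. Each request contributes at most $4\beta^2$ to the KL divergence between the two experiments. By the data processing inequality,
$$4\beta^2q\ge D_{KL}(3/4\,\|\,\pi)=\Omega(n),$$
and so $q=\Omega(n\eta^2/\epsilon^2)$. □

Theorems 1 and 3 prove (2), and Theorems 2 and 3 prove (3). To see that (3) cannot extend to $\eta=p$, fix $n$ and let $\epsilon=p^{3/2}$ with $p\to0$. The right side of (3) is then $\tilde O(1/p)$, while Theorem 3 gives $\Omega(p^{-3/2})$.

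## 7 Example: A Mixture of Two Cubes

Theorem 6 of [1] gives a distribution under which balanced rectangles are hard even with an unlimited pool. Lemma 7 reveals a different obstruction, which appears as soon as we mix two product distributions. Here an unlimited pool makes learning easy, while in high dimension a polynomial pool does not.

**Theorem 4.** *Let $\mathcal D'$ be the equal mixture of the uniform distributions on $[0,1]^n$ and $[1,2]^n$, and let $\mathbb C$ be the rectangles of $\mathcal D'$-mass greater than $1/2$. Consider noise-free learning of $\mathbb C$ to error $\epsilon\le10^{-5}$ with probability $3/4$. With a sufficiently large pool, $O(n\ln(n/\epsilon))$ requests suffice. If $m\ge n/\epsilon$ and $\ln(2m)\le n/(18\ln^2(1/\epsilon))$, the number of requests required is*
$$\Omega\left(\frac n{\epsilon\ln^2(1/\epsilon)\ln m}\right).$$

*Proof.* Every target has positive mass in both cubes, so it contains their common corner. Let $\tau=\epsilon/(4n)$. In each cube, request a point whose coordinates are all at distance between $\tau$ and $2\tau$ from 1.

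If its label is negative, the target has volume at most $2\tau$ in that cube, and we label the whole cube negative. Otherwise, keep all but one coordinate within $\tau$ of 1, and find the side length in the remaining coordinate to within $\tau$ by binary search. Do this for each coordinate. A sufficiently large pool supplies all the points needed with probability at least $3/4$. The resulting classifier is within $\epsilon/2$ of the target, and we return any member of $\mathbb C$ within $\epsilon/2$ of it.

For the lower bound, take the targets of Lemma 7 with $p=20\epsilon$, and extend their upper endpoints to 2. They then belong to $\mathbb C$. Examples from the second cube are all positive and can be simulated. Error $\epsilon$ under $\mathcal D'$ implies error at most $p/10$ on the first cube, so Lemma 7 applies. □

For instance, let $n=\lceil\ln^4(1/\epsilon)\rceil$ and $\epsilon\to0$. The label complexity as defined in [1] is polylogarithmic in $1/\epsilon$, but pools of size polynomial in $1/\epsilon$ require $\Omega(1/\epsilon)$ labels.

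## 8 Open Problems

Our noisy bounds match only up to logarithmic factors. In particular, we do not know whether the saving of $\ln^2(1/p)$ in (2) survives noise of rate proportional to $p$. The proof of Theorem 1 relies on every positive example lying in the target.

The constants and logarithmic exponents in Theorem 2 grow as $\gamma\to0$, so the range $p-\eta=o(p)$ remains open. It is natural to ask whether Theorem 3 is tight up to logarithmic factors throughout that range.

Finally, the gain from a larger pool is proportional to $\ln m$ both in our bounds and in the halfspace lower bound of [7]. It would be useful to identify a property of the concept space and distribution that explains when this dependence occurs.
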